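\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}_d}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{In-Context Learning of Linear Dynamical Systems:\\
Short Proofs from One Moment Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Cole, Zhao, Lu and Zhang that linear transformers of depth $O(\log T)$ predict a stable noisy linear dynamical system from $T$ observations with worst-case mean squared error $O(\log(T)/T)$. The proof applies H\"older's inequality to an exact formula for the error of one repeated attention block. It needs no matrix inverse, no guarantee for the least-squares estimator and no exceptional event, and it improves the rate to $O(1/T)$. The same elementary moment bound that drives this argument also yields their lower bound for a single layer, with an explicit constant.
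\end{abstract}

\section{Introduction}
A transformer learns \textit{in context} when it infers a task from its prompt while its weights stay fixed. For linear regression on independent examples, a well-known mechanism is that each attention layer performs a step of gradient descent \cite{vonoswald,ahn}. When the prompt is a trajectory of a stochastic linear system, this mechanism is harder to analyze: the examples depend on one another and on the query, and their covariance changes with the task.

Cole, Zhao, Lu and Zhang \cite{cole} proved that depth $O(\log T)$ nevertheless suffices for a mean squared error of $O(\log(T)/T)$, uniformly over a class of stable systems. They also showed that a family of single-layer models has error bounded away from zero. Their upper bound compares the transformer with the least-squares predictor. This comparison is only useful when the sample covariance is well conditioned. The proof therefore imports two high-probability theorems from system identification, and then controls the growth of the network on the event where they fail.

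We show that the comparison can be skipped. The prediction error is itself an explicit polynomial in the sample covariances, and its mean square can be bounded directly. This leads to two contributions.
\begin{enumerate}
\item We reprove the main theorem of \cite{cole}, using only a moment bound for Gaussian quadratic forms, whose short proof is included; see Theorem \ref{thm:upper}. The argument gives the rate $O(1/T)$ with explicit constants, and it allows non-symmetric state matrices.
\item We deduce the single-layer lower bound of \cite{cole} from the same estimate and a second difference of a cubic polynomial; see Theorem \ref{thm:lower}.
\end{enumerate}

\subsection{Related work}

\paragraph{ICL in the IID setting:}
Linear attention layers that implement gradient descent were constructed in \cite{vonoswald,ahn}. The closest precedents for our analysis concern noiseless regression with independent Gaussian covariates. Gatmiry et al.\ \cite{gatmiry} express the loss of a repeated, or \textit{looped}, block as a high moment of the iteration matrix. They estimate this moment combinatorially, for sample sizes exponential in the depth. Huang, Wang and Lee \cite{huang} obtain sharper estimates by separating small and large deviations of the sample covariance and integrating a tail bound. We also work with high moments of the iteration matrix, but bound them by one triangle inequality.

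\paragraph{ICL in the non-IID setting:}
The model and the two theorems considered here come from \cite{cole}, which contains the only earlier proof of the upper bound that we know. Up to the step size and the number of steps, our transformer outputs the same polynomial as theirs. It comes from the Richardson iteration, whose use in autoregressive transformers goes back to \cite{mesa}. Single layers are studied further in \cite{vladarean,zhou}. In particular, Zhou et al.\ \cite{zhou} use convergence of the empirical Gram matrix to identify the long-context limit of one layer on a fixed autoregressive process. Proposition \ref{prop:limit} applies that principle uniformly over the tasks.

\paragraph{System identification:}
Writing a trajectory as a bounded linear image of its noise, so that sample covariances become quadratic forms, is a standard device; see \cite{jedra,ziemann}. The bound we use for such forms is a weak Gaussian version of the Hanson--Wright inequality \cite{hanson}, proved by the usual moment generating function calculation, as in \cite{laurent}. For the least-squares predictor itself, excess mean squared errors of order $1/T$ are classical and rest on negative moments of the sample covariance; see \cite{chan}. Only positive moments appear here.

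\subsection{Organization}
Section \ref{sec:setup} fixes the model, and Section \ref{sec:results} states the results. Section \ref{sec:sketch} explains the arguments, and Section \ref{sec:conclusion} concludes. Complete proofs are in Appendices \ref{app:upper}--\ref{app:aux}. They do not rely on any result from the works cited above.

\section{Set-up}\label{sec:setup}
We write $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. For a random scalar, vector or matrix $Z$, we set $\|Z\|_{L^k}=(\E\|Z\|^k)^{1/k}$.

\subsection{The observation model}
A task is a matrix $W$ in a set $\mathcal{W}\subseteq\R^{d\times d}$. It generates the trajectory
\begin{equation}\label{eq:system}
x_0=0,\qquad x_t=Wx_{t-1}+\xi_t,\quad 1\le t\le T,
\end{equation}
where the $\xi_t$ are independent $N(0,\sigma^2\Id)$ vectors and $\sigma>0$.

\begin{assumption}\label{as:task}
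There is a constant $w_{\max}<1$ such that $\|W\|\le w_{\max}$ for all $W\in\mathcal{W}$.
\end{assumption}

The hypothesis of \cite{cole} is that $w_{\min}\Id\prec W\prec w_{\max}\Id$ in the order on symmetric matrices, with $0<w_{\min}<w_{\max}<1$. It implies Assumption \ref{as:task}. Throughout, we abbreviate
\[
\gamma=(1-w_{\max})^2\in(0,1],\qquad s=\sigma^2/\gamma .
\]

\subsection{Linear transformer architecture}
The architecture and the embedding are exactly those of \cite{cole}. The input tokens are the column vectors $e_t=(0,0,x_t,x_{t-1})\in\R^{4d}$ for $1\le t\le T$. A block with weights $W_{MLP},W_P,W_Q\in\R^{4d\times4d}$ updates all tokens by
\begin{equation}\label{eq:block}
e_t\;\longmapsto\;W_{MLP}\Big(e_t+\frac1t\sum_{i=1}^{t}(W_Pe_i)\,\big(e_i^\top W_Qe_t\big)\Big).
\end{equation}
A transformer of depth $L$ is a composition of $L$ blocks. Its prediction $\widehat y_T$ consists of the first $d$ coordinates of the last output token.

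\subsection{The inference loss function}
A transformer with parameters $\theta$ is judged by its distance from the conditional mean of the next state, on the least favorable task:
\[
\cL_T(\theta)=\sup_{W\in\mathcal{W}}\E\,\|\widehat y_T-Wx_T\|^2 .
\]

\section{Main results}\label{sec:results}

\subsection{Approximation error bound for deep linear transformers}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let Assumption \ref{as:task} hold, and let $T\ge2$ satisfy $\sqrt T\ge400\,d\,\gamma^{-2}\log T$. Then there is a transformer of depth $L=\lceil2\gamma^{-1}\log T\rceil$ whose parameters $\theta$ satisfy
\[
\cL_T(\theta)\le400^2\,\frac{\sigma^2d^3}{\gamma^3\,T}.
\]
All of its blocks are equal, and their weights depend only on $d$, $\sigma$ and $w_{\max}$.
\end{theorem}

The condition on $T$ holds for all sufficiently large $T$, and every constant is at most polynomial in $d$. Thus Theorem \ref{thm:upper} contains \cite[Theorem 1]{cole}, and removes the factor $\log T$ from its error bound. We have not optimized the constants.

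\subsection{A lower bound for single-layer transformers}\label{sec:lower}
Let $d=1$, and let the task $w$ range over $[w_{\min},w_{\max}]$, where $0<w_{\min}<w_{\max}<1$. The single-layer models considered in \cite{cole} have parameters $\bp,\bq\in\R^2$ and predict
\[
\widehat y_T=(\bp^\top G\,\bq)\,x_T,\qquad
G=\frac1T\sum_{t=1}^T\begin{pmatrix}x_t^2&x_tx_{t-1}\\x_tx_{t-1}&x_{t-1}^2\end{pmatrix}.
\]
Write $\ell_T(\bp,\bq,w)=\E(\widehat y_T-wx_T)^2$, so that $\cL_T(\bp,\bq)=\sup_w\ell_T(\bp,\bq,w)$. Define
\[
v=\frac{\sigma^2}{1-w^2},\qquad
\Gamma=v\begin{pmatrix}1&w\\w&1\end{pmatrix},\qquad
\ell(\bp,\bq,w)=v\,(\bp^\top\Gamma\bq-w)^2 .
\]
The function $\ell$ is the limiting loss found in \cite[Proposition 1]{cole}.

\begin{proposition}\label{prop:limit}
For every $R>0$, we have $\ell_T\to\ell$ as $T\to\infty$, uniformly over $\|\bp\|,\|\bq\|\le R$ and $w\in[w_{\min},w_{\max}]$.
\end{proposition}

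From this we recover \cite[Theorem 2]{cole}, with an explicit constant.

\begin{theorem}\label{thm:lower}
For every $R>0$, the following limit exists and satisfies
\[
\lim_{T\to\infty}\;\inf_{\|\bp\|,\|\bq\|\le R}\cL_T(\bp,\bq)\;\ge\;\frac{9\sigma^2}{256}\,(w_{\max}+w_{\min})^2(w_{\max}-w_{\min})^4 .
\]
\end{theorem}

\subsection{Comparison with the original proofs}
The upper bound in \cite{cole} has four probabilistic ingredients:
\begin{enumerate}
\item two-sided spectral bounds for the sample covariance, quoted from \cite{foster};
\item an error bound for the least-squares estimator, quoted from \cite{matni};
\item tail bounds for the state and for the top eigenvalue of the sample covariance;
\item a moment bound for the Richardson iterates, obtained by integrating those tails and used on the event where the first two bounds fail.
\end{enumerate}
Here Lemma \ref{lem:moments} plays the part of the third ingredient, and the other three are not needed. The construction is also shorter. It repeats one block with $W_{MLP}$ equal to the identity, where \cite{cole} uses two kinds of block, each with a nontrivial $W_{MLP}$.

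For the lower bound, \cite{cole} evaluates fourth and sixth mixed moments of the trajectory and then applies the Arzel\`a--Ascoli theorem twice. We replace these steps by one use of H\"older's inequality. We keep their idea of testing the limiting loss at three equally spaced tasks.

\section{Proof sketches}\label{sec:sketch}

\subsection{Proof sketch for Theorem \ref{thm:upper}}
Define the random matrices
\[
X=\frac1T\sum_{t=1}^Tx_{t-1}x_{t-1}^\top,\qquad
Y=\frac1T\sum_{t=1}^Tx_tx_{t-1}^\top,\qquad
A=\Id-\frac Xs,\qquad
N=\frac{Y-WX}{s}.
\]
The starting point is an identity that holds on every trajectory, whether or not $X$ is invertible.

\begin{lemma}\label{lem:identity}
There is a block, depending only on $d$ and $s$, whose $L$-fold composition satisfies
\begin{equation}\label{eq:error}
\widehat y_T-Wx_T=\sum_{j=0}^{L-1}NA^jx_T-WA^Lx_T
\end{equation}
for every $L\ge1$.
\end{lemma}

The matrix $N$ has mean zero and size $O(T^{-1/2})$, so it remains to show that the powers of $A$ decay. The random variable $\|A\|$ is unbounded. However, $\E A$ is a strict contraction, and $\|A-\E A\|_{L^k}=O(k/\sqrt T)$ because the entries of $X$ are Gaussian quadratic forms. Hence $\|A\|_{L^k}$ stays below a constant $\rho<1$ for all $k$ up to a small multiple of $\sqrt T$. Applying H\"older's inequality to \eqref{eq:error} requires only $k=6L=O(\log T)$. The sum is then bounded by a geometric series, and the last term is $O(\rho^L)$.

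\subsection{Proof sketch for Theorem \ref{thm:lower}}
The same moment bound gives $G\to\Gamma$ in $L^4$, uniformly in $w$, and this implies Proposition \ref{prop:limit}. The limiting loss vanishes at $w$ only if $w^3$ equals a certain affine function of $w$ determined by $\bp$ and $\bq$. Since $w^3$ is strictly convex for $w>0$, this cannot happen at three different tasks. A second difference measures the gap.

\section{Conclusion and discussion}\label{sec:conclusion}
Both halves of the depth separation in \cite{cole} follow from one estimate on sample covariances. For the upper bound, it is enough that the iteration matrix has norm less than one in a single space $L^k$, with $k$ proportional to the depth. Our argument does not determine the optimal dependence on $d$ and $w_{\max}$, or the least depth that attains the rate $1/T$. Like the original theorem, it concerns the existence of good weights and does not show that training finds them.

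\appendix

\section{Proofs for Section \ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma \ref{lem:identity}]
Take
\[
W_{MLP}=\mathbf{I}_{4d},\qquad
W_P=\frac1s\begin{pmatrix}0&0&\Id&0\\0&0&0&-\Id\\0&0&0&0\\0&0&0&0\end{pmatrix},\qquad
W_Q=\begin{pmatrix}0&0&0&0\\0&0&0&0\\0&0&0&0\\0&\Id&\Id&0\end{pmatrix}.
\]
This block never changes the last $2d$ coordinates of any token. Write the last token after $j$ layers as $(y_j,\,r_j-x_T,\,x_T,\,x_{T-1})$, so that $y_0=0$ and $r_0=x_T$. The tokens at that stage satisfy
\[
W_Pe_i=s^{-1}(x_i,-x_{i-1},0,0),\qquad e_i^\top W_Qe_T=x_{i-1}^\top r_j .
\]
By \eqref{eq:block}, $y_{j+1}=y_j+s^{-1}Yr_j$ and $r_{j+1}=r_j-s^{-1}Xr_j=Ar_j$. Therefore
\[
\widehat y_T=y_L=s^{-1}Y\sum_{j=0}^{L-1}A^jx_T .
\]
Substituting $s^{-1}Y=N+W(\Id-A)$ and telescoping gives \eqref{eq:error}.
\end{proof}

The next lemma collects what we need about the trajectory.

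\begin{lemma}\label{lem:moments}
Suppose that $\|W\|\le w_{\max}$.
\begin{enumerate}
\item For $1\le t\le T$, we have $\sigma^2\Id\preceq\E[x_tx_t^\top]\preceq s\Id$ and $\|x_t\|_{L^6}\le2\sqrt{ds}$.
\item Let $S=\frac1T\sum_{t=1}^Tx_{t-a}x_{t-b}^\top$, where $a,b\in\{0,1\}$. Then, for every $k\ge2$,
\[
\|S-\E S\|_{L^k}\le\frac{4kds}{\sqrt T}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Stack the states into one vector $\bx=(x_0,\dots,x_T)$, and let $g=\sigma^{-1}(\xi_1,\dots,\xi_T)$, a standard Gaussian vector. By \eqref{eq:system}, $\bx=Hg$ for a deterministic matrix $H$, and $\|\bx\|\le w_{\max}\|\bx\|+\sigma\|g\|$ for every value of $g$. Thus $\|H\|^2\le s$.

1) The covariance of $\bx$ is $HH^\top$, which gives the upper bound on $\E[x_tx_t^\top]$. The lower bound holds because $\xi_t$ is independent of $x_{t-1}$. Each coordinate $x_{t,i}$ is a centered Gaussian of variance at most $s$, so $\E x_{t,i}^6\le15s^3$. The triangle inequality in $L^3$ then gives $\|x_t\|_{L^6}^2\le\sum_i\|x_{t,i}\|_{L^6}^2\le4ds$.

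2) Each entry $S_{ij}$ has the form $\bx^\top M\bx$, where $M$ has $T$ entries equal to $1/T$ and all others zero. Hence $S_{ij}=g^\top Bg$, where $B$ is the symmetric part of $H^\top MH$, and
\[
\|B\|_F\le\|H\|^2\|M\|_F\le s/\sqrt T .
\]
Bound the operator norm by the Frobenius norm, use the triangle inequality in $L^{k/2}$, and apply Lemma \ref{lem:quadratic} of Appendix \ref{app:aux} to each entry:
\[
\|S-\E S\|_{L^k}^2\le\sum_{i,j=1}^d\|S_{ij}-\E S_{ij}\|_{L^k}^2\le d^2\Big(\frac{4ks}{\sqrt T}\Big)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Use the transformer of Lemma \ref{lem:identity}, and fix $W\in\mathcal{W}$.

\textbf{Step 1: the powers of $A$.}
Since $x_0=0$ and $T\ge2$, part 1 of Lemma \ref{lem:moments} gives $\frac12\sigma^2\Id\preceq\E X\preceq s\Id$. Thus $\|\E A\|\le1-\gamma/2$. Also $L\le4\gamma^{-1}\log T$, so the hypothesis on $T$ gives $24dL/\sqrt T\le\gamma/4$. By part 2 with $k=6L$,
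\[
\|A\|_{L^{6L}}\le\|\E A\|+\frac1s\|X-\E X\|_{L^{6L}}
\le1-\frac\gamma2+\frac{24dL}{\sqrt T}\le1-\frac\gamma4=:\rho .
\]
Jensen's inequality now gives
\[
\|A^j\|_{L^6}\le\big(\E\|A\|^{6j}\big)^{1/6}\le\|A\|_{L^{6L}}^{\,j}\le\rho^j,\qquad0\le j\le L .
\]

\textbf{Step 2: the matrix $N$.}
The matrix $sN=\frac1T\sum_{t=1}^T\xi_tx_{t-1}^\top$ has mean zero, so it equals $(Y-\E Y)-W(X-\E X)$. Part 2 of Lemma \ref{lem:moments} with $k=6$ gives $\|N\|_{L^6}\le48d/\sqrt T$.

\textbf{Step 3: conclusion.}
Apply H\"older's inequality, with $\frac12=\frac16+\frac16+\frac16$, to each term of \eqref{eq:error}. Since $\sum_{j\ge0}\rho^j=4/\gamma$ and $\rho^L\le e^{-\gamma L/4}\le T^{-1/2}$, we obtain
\[
\|\widehat y_T-Wx_T\|_{L^2}
\le\Big(\|N\|_{L^6}\sum_{j=0}^{L-1}\rho^j+\rho^L\Big)\|x_T\|_{L^6}
\le\Big(\frac{192d}{\gamma}+1\Big)\frac{2\sqrt{ds}}{\sqrt T}
\le\frac{400\,d\sqrt{ds}}{\gamma\sqrt T}.
\]
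Square this bound, substitute $s=\sigma^2/\gamma$, and take the supremum over $W\in\mathcal{W}$.
\end{proof}

\section{Proofs for Section \ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
All implied constants below depend only on $\sigma$, $w_{\max}$ and $R$. By \eqref{eq:system}, $\E x_t^2=v(1-w^{2t})$ and $\E[x_tx_{t-1}]=w\,\E x_{t-1}^2$. Summing a geometric series gives $\|\E G-\Gamma\|=O(1/T)$. Part 2 of Lemma \ref{lem:moments}, applied to each entry of $G$, then yields $\|G-\Gamma\|_{L^4}=O(T^{-1/2})$. Now write
\[
\widehat y_T-wx_T=(\bp^\top\Gamma\bq-w)\,x_T+\bp^\top(G-\Gamma)\bq\;x_T .
\]
The first term has $L^2$ norm $\sqrt{(1-w^{2T})\,\ell}$. By H\"older's inequality, the second has $L^2$ norm at most $R^2\|G-\Gamma\|_{L^4}\|x_T\|_{L^4}=O(T^{-1/2})$. Since $\ell=O(1)$ and $w\le w_{\max}<1$, it follows that $\sqrt{\ell_T}=\sqrt\ell+O(T^{-1/2})$, and hence that $\ell_T=\ell+O(T^{-1/2})$.
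\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By the uniform convergence in Proposition \ref{prop:limit}, the limit exists and equals $\inf_{\|\bp\|,\|\bq\|\le R}\sup_w\ell(\bp,\bq,w)$. Fix any $\bp,\bq\in\R^2$ and set
\[
f(w)=(1-w^2)(\bp^\top\Gamma\bq-w)=w^3-w+\sigma^2\big((p_1q_2+p_2q_1)\,w+\bp^\top\bq\big).
\]
Then $\ell(\bp,\bq,w)=\sigma^2f(w)^2/(1-w^2)^3\ge\sigma^2f(w)^2$. Write $[w_{\min},w_{\max}]=[m-h,m+h]$. Since $f(w)-w^3$ is affine,
\[
f(m-h)-2f(m)+f(m+h)=6mh^2 .
\]
So $|f|\ge\frac32mh^2$ at one of these three points, and
\[
\sup_w\ell(\bp,\bq,w)\ge\frac94\sigma^2m^2h^4=\frac{9\sigma^2}{256}(w_{\max}+w_{\min})^2(w_{\max}-w_{\min})^4 .\qedhere
\]
\end{proof}

\section{An auxiliary lemma}\label{app:aux}
The following estimate is classical (compare \cite{hanson,laurent}). We include its proof to keep the paper self-contained.

\begin{lemma}\label{lem:quadratic}
Let $g$ be a standard Gaussian vector, let $B$ be a symmetric matrix, and put $Q=g^\top Bg-\E[g^\top Bg]$. Then $\|Q\|_{L^k}\le4k\|B\|_F$ for every $k\ge1$.
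\end{lemma}

\begin{proof}
The case $B=0$ is trivial. Otherwise, by scaling and rotation invariance, we may assume that $\|B\|_F=\frac14$ and $Q=\sum_i\lambda_i(g_i^2-1)$, where $\sum_i\lambda_i^2=\frac1{16}$. For $|\lambda|\le\frac14$,
\[
\log\E\,e^{\lambda(g_i^2-1)}=-\lambda-\tfrac12\log(1-2\lambda)=\sum_{n\ge2}\frac{(2\lambda)^n}{2n}\le\frac{\lambda^2}{1-2|\lambda|}\le2\lambda^2 .
\]
By independence, $\E e^{|Q|}\le\E e^{Q}+\E e^{-Q}\le2e^{1/8}\le e$. Since $u^k\le(k/e)^ke^u$ for all $u\ge0$, we conclude that $\E|Q|^k\le k^ke^{1-k}\le k^k$.
\end{proof}

\end{document}
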